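\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\def\EE{{\mathbb E}} \def\PP{{\mathbb P}}
\def\cH{{\mathcal H}} \def\cE{{\mathcal E}} \def\cD{{\mathcal D}}
\def\cX{{\mathcal X}} \def\cY{{\mathcal Y}}
\def\OP{{\mathcal O}_{\PP}} \def\oP{o_{\PP}}
\def\rmc{{\mathrm c}} \def\rmd{{\mathrm d}} \def\op{{\mathrm{op}}}
\def\tr{\operatorname{tr}} \def\HS{\operatorname{HS}} \def\Id{\operatorname{Id}}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}

\title{Deconditional Convergence Rates from a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
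Recovering a function from its conditional expectation is known as \emph{deconditioning}. Its kernel solution, the deconditional mean operator, is estimated by two successive ridge regressions, and \citet{chau} deduced a convergence rate for this estimator from the theory of kernel instrumental variables. We give a short, self-contained proof of their theorem. The key observation is that its assumptions force a spectral gap, so that the second regression is well conditioned. The theorem then follows by applying one elementary perturbation bound twice. The only probabilistic tools are the variance of a sample mean and Markov's inequality. The proof is uniform over the class of distributions and does not use the original finite dimensionality assumption. It also gives the rate $1/M$ in the second-stage sample size $M$, which shows that the original rate, although valid, is not minimax optimal.
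\end{abstract}

\section{Introduction}

Many instruments report only averages of the field they measure. When these averages are conditional expectations $\EE[f(X)|Y]$, recovering $f$ amounts to undoing a conditioning. \citet{hsu} introduced the \emph{Deconditional Mean Operator} (DMO) to do this in a reproducing kernel Hilbert space (RKHS). Deconditioning has since been used to downscale atmospheric fields~\cite{chau} and to estimate causal effects~\cite{zhang}.

The main theorem of \citet[Theorem 4.2]{chau} is a convergence rate for the empirical DMO. They prove it by checking the hypotheses of \citet[Theorem 4]{singh} on instrumental variable regression. That result in turn combines three analyses: an RKHS-norm rate for the first stage in the manner of \citet{smale}, the two-stage error decomposition of \citet{szabo}, and the Bernstein and effective dimension bounds of \citet{caponnetto}. Later work on kernel instrumental variables~\cite{meunier,baquet} treats stronger norms and Hilbert-valued responses, with further tools such as interpolation spaces and link conditions. In the direction of simplicity, \citet{mourtada} give an elementary analysis of ridge regression. However, it concerns a single stage, and its bias bound does not benefit from the smoothness exponents $c>1$ that appear in the DMO theorem.

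These analyses treat general responses, whereas the second stage of deconditioning has a special feature: \emph{its input is a linear image of its response}. Formally, it regresses the feature $\ell_Y$ on $C\ell_Y$, where $C$ is the conditional mean operator. Its solution $D$ therefore satisfies $CDe=e$ for every eigenvector $e$ of the input covariance with nonzero eigenvalue. The smoothness assumption of the theorem says that $De$ is small when the eigenvalue is small. Since $C$ is bounded, there can be no small nonzero eigenvalues, and the tools designed for ill-posed problems are not needed.

This paper makes three contributions:
\begin{itemize}
\item We show that the assumptions of \cite{chau} imply an explicit spectral gap, uniformly over their class of distributions.
\item We use the gap to prove their theorem from first principles, for all values of its parameters. The proof involves no exponential concentration inequality, effective dimension or intermediate estimator.
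\item The same proof gives a faster rate under fewer assumptions. It removes the finite dimensionality assumption, which \cite{chau} left to future work, and it corrects the claim of minimax optimality that accompanies their theorem.
\end{itemize}

\section{Background Materials}\label{section:background}

\subsection{Notations}

We consider random variables $X\in\cX$ and $Y\in\cY$, and kernels $k$ on $\cX$ and $\ell$ on $\cY$, with RKHSs $\cH_k,\cH_\ell$ and features $k_x=k(x,\cdot)$, $\ell_y=\ell(y,\cdot)$. The data are two independent i.i.d.\ samples, $\cD_1=\{(x_i,y_i)\}_{i=1}^N$ from $\PP_{XY}$ and $\cD_2=\{\tilde y_j\}_{j=1}^M$ from $\PP_Y$.

For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert--Schmidt norm and inner product, $\|\cdot\|_\op$ is the operator norm and $^\top$ is the adjoint. We use $\|UV\|\le\|U\|\|V\|_\op\le\|U\|\|V\|$ without comment, and write $u\otimes v=\langle v,\cdot\rangle u$ and $S+t=S+t\Id$. Let
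\[
\Sigma=\EE[\ell_Y\otimes\ell_Y],\qquad \Sigma_{XY}=\EE[k_X\otimes\ell_Y].
\]
The corresponding averages over $\cD_1$ are $\hat\Sigma$ and $\hat\Sigma_{XY}$, and $\tilde\Sigma=\frac1M\sum_j\ell_{\tilde y_j}\otimes\ell_{\tilde y_j}$ is the average over $\cD_2$.

\subsection{Conditional and Deconditional Mean Operators}

\paragraph*{Stage 1: Conditioning}
The conditional mean operator $C=C_{X|Y}:\cH_\ell\to\cH_k$ satisfies $C\ell_Y=\EE[k_X|Y]$~\cite{song}. It minimises $\cE_\rmc(W)=\EE\|k_X-W\ell_Y\|_k^2$, and its estimate $\hat C$ minimises the empirical risk on $\cD_1$ plus $\lambda\|W\|^2$, where $\lambda>0$~\cite{grunewalder}. The normal equations are
\begin{equation}\label{eq:normal1}
C\Sigma=\Sigma_{XY},\qquad \hat C(\hat\Sigma+\lambda)=\hat\Sigma_{XY}.
\end{equation}

\paragraph*{Stage 2: Deconditioning}
Following \cite{chau}, the target $D=D_{\PP_Y}$ and the empirical DMO $\hat D=\hat D_{X|Y}$ minimise, respectively,
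\[
\cE_\rmd(W)=\EE\|\ell_Y-WC\ell_Y\|_\ell^2
\qquad\text{and}\qquad
\frac1M\sum_{j=1}^M\|\ell_{\tilde y_j}-W\hat C\ell_{\tilde y_j}\|_\ell^2+\epsilon\|W\|^2
\]
over Hilbert--Schmidt operators $W:\cH_k\to\cH_\ell$, where $\epsilon>0$. Put
\[
B=\Sigma C^\top,\qquad T=C\Sigma C^\top,\qquad
\hat B=\tilde\Sigma\hat C^\top,\qquad \hat T=\hat C\tilde\Sigma\hat C^\top .
\]
The operator $T$ is the uncentred covariance of the input $C\ell_Y$. Expanding the square gives $\cE_\rmd(W)=\tr\Sigma-2\langle W,B\rangle+\langle WT,W\rangle$, and similarly for the empirical risk. Hence
\begin{equation}\label{eq:normal2}
DT=B,\qquad \hat D(\hat T+\epsilon)=\hat B,\qquad
\cE_\rmd(\hat D)-\cE_\rmd(D)=\langle(\hat D-D)T,\hat D-D\rangle .
\end{equation}

\paragraph*{Assumptions}
Fix $\kappa,L,R>0$ and $c\in(1,2]$. We use only the following conditions.
\begin{itemize}
\item[(A1)] The spaces $\cH_k,\cH_\ell$ are separable, and the features $k_x,\ell_y$ are measurable with norm at most $\kappa$.
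\item[(A2)] The operator $C$ is Hilbert--Schmidt, with $\|C\|\le L$.
\item[(A3)] The risk $\cE_\rmd$ has a minimiser of the form $D=GT^{(c-1)/2}$, with $\|G\|^2\le R$.
\end{itemize}
All three are part of the assumptions of \cite{chau}, as we check in Appendix~\ref{appendix:details}. They make $T$ a positive trace class operator with $\|T\|_\op\le(\kappa L)^2$, so $\|D\|\le\sqrt R\,(\kappa L)^{c-1}$.

The rates in \cite{chau}, like those in \cite{singh} from which they are deduced, are rates in probability. We prove them in the uniform sense of \cite{caponnetto}. Thus $N,\lambda,\epsilon$ are deterministic functions of $M$, and $Z_M=\OP(r_M)$ means
\[
\lim_{K\to\infty}\ \limsup_{M\to\infty}\ \sup_{\PP_{XY}}\ \PP(|Z_M|>Kr_M)=0,
\]
where the supremum is over all laws satisfying (A1)--(A3) with the given constants. Likewise, $Z_M=\oP(r_M)$ means that $Z_M/r_M\to0$ in probability, uniformly over these laws.

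\section{Deconditioning with a spectral gap}\label{section:gap}

This section states the two deterministic facts that we need. Complete proofs of all results are in Appendix~\ref{appendix:proofs}.

\subsection{Spectral Gap}

\citet{hsu} define the DMO through the identity $CD=\Id$. The least squares solution retains this identity on the range of $T$, and together with (A3) it keeps the nonzero spectrum of $T$ away from zero.

\begin{restatable}[Spectral gap]{proposition}{propgap}\label{prop:gap}
Under (A1)--(A3), every nonzero eigenvalue of $T$ is at least $\tau:=(L^2R)^{-1/(c-1)}$.
\end{restatable}

A related obstruction is well known for conditioning: when $X=Y$, the conditional mean operator is the identity, which is not Hilbert--Schmidt in infinite dimension (see e.g.\ \cite{li}). We are not aware of an earlier statement of Proposition~\ref{prop:gap}.

\subsection{Stability of Ridge Equations}

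In both (\ref{eq:normal1}) and (\ref{eq:normal2}), a linear equation is paired with a perturbed and regularised copy of itself. One bound serves for both.

\begin{restatable}[Ridge stability]{proposition}{propridge}\label{prop:ridge}
Let $t>0$, and let Hilbert--Schmidt operators satisfy $WS=V$ and $\hat W(\hat S+t)=\hat V$, with $S$ self-adjoint and positive semidefinite. If $\|(\hat V-V)(S+t)^{-1}\|\le\frac12$ and $\|(\hat S-S)(S+t)^{-1}\|\le\frac12$, then
\[
\|\hat W\|\le2\|W\|+1,\qquad
\|(\hat W-W)S\|\le(2\|W\|+1)\big(\|\hat V-V\|+\|\hat S-S\|+t\big).
\]
\end{restatable}

This is the classical perturbation argument for linear systems, and we claim no novelty for it. Its Neumann series form is used in \cite{caponnetto}.

\section{Deconditioning as well-conditioned regression}\label{section:rates}

\paragraph*{Combining the two stages}
Applied to Stage 1, Proposition~\ref{prop:ridge} shows that replacing $C$ by $\hat C$ perturbs the Stage 2 equation by $\OP(\sqrt\lambda)$. This is negligible once $\sqrt\lambda$ is small compared with $\epsilon$. The other perturbation is the sampling error of $\cD_2$, of size $\OP(M^{-1/2})$. It vanishes on $\ker T$, so $(T+\epsilon)^{-1}$ amplifies it by at most $1/\tau$, however small $\epsilon$ is. A second application of Proposition~\ref{prop:ridge} gives the following bound.

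\begin{restatable}[Excess reconstruction risk]{theorem}{thmgeneral}\label{thm:general}
Assume (A1)--(A3). If $\epsilon\to0$, $\lambda/\epsilon^2\to0$ and $N\lambda^2\to\infty$ as $M\to\infty$, then
\[
\cE_\rmd(\hat D)-\cE_\rmd(D)=\OP\big(M^{-1}+\epsilon^2\big).
\]
\end{restatable}

\paragraph*{Convergence results}
The theorem of \citet{chau} now follows by comparing exponents.

\begin{restatable}[The rate of Chau, Bouabid and Sejdinovic]{theorem}{thmmain}\label{thm:main}
Assume (A1)--(A3). Let $a>0$, $b>1$, $c'\in(1,2]$ and $\iota\in(0,1]$. Take $N=M^{\frac{a(c'+1)}{\iota(c'-1)}}$, rounded up, and $\lambda=N^{-\frac1{c'+1}}$.
\begin{itemize}
\item For $a\le\frac{b(c+1)}{bc+1}$, the choice $\epsilon=M^{-\frac a{c+1}}$ gives $\cE_\rmd(\hat D)-\cE_\rmd(D)=\OP\big(M^{-\frac{ac}{c+1}}\big)$.
\item For $a\ge\frac{b(c+1)}{bc+1}$, the choice $\epsilon=M^{-\frac b{bc+1}}$ gives $\cE_\rmd(\hat D)-\cE_\rmd(D)=\OP\big(M^{-\frac{bc}{bc+1}}\big)$.
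\end{itemize}
\end{restatable}

In the text around their theorem, the authors of \cite{chau} describe the second rate as minimax optimal. That claim is not part of the theorem's statement, and it does not hold: changing $\epsilon$ alone improves the rate over the whole class.

\begin{restatable}[Parametric rate]{corollary}{corparam}\label{cor:parametric}
In the second case of Theorem~\ref{thm:main}, keep $N$ and $\lambda$ and take $\epsilon=M^{-1/2}$. Then $\cE_\rmd(\hat D)-\cE_\rmd(D)=\OP(M^{-1})$, which is $\oP\big(M^{-\frac{bc}{bc+1}}\big)$.
\end{restatable}

There is no conflict with the lower bound of \citet{caponnetto}. It relies on an infinite sequence of eigenvalues of order $n^{-b}$, which Proposition~\ref{prop:gap} excludes here.

\section{Discussion}

We proved the convergence rate of the empirical DMO from a spectral gap and one perturbation bound. The simplification comes from the structure of deconditioning, so the argument does not replace those of \cite{singh,meunier,baquet} for general instrumental variable regression. The constants in Theorem~\ref{thm:general} depend only on $\kappa,L,R$ and $c$, but they can be large when $c$ is close to $1$. We have not sought exponential tail bounds.

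The gap also shows how strong the assumptions are. Although both RKHSs may be infinite dimensional, a trace class operator with a gap has finite rank. A theory of deconditioning that is truly ill posed will have to allow targets $D$ that are not Hilbert--Schmidt.

\newpage
\appendix

\section{Proofs}\label{appendix:proofs}

\subsection{Proofs of Section~\ref{section:gap}}

\propgap*
\begin{proof}
By (\ref{eq:normal2}), $CDT=CB=T$. If $Te=se$ with $s>0$ and $\|e\|_k=1$, it follows that $e=CDe=s^{(c-1)/2}CGe$. Taking norms gives $1\le s^{(c-1)/2}L\sqrt R$.
\end{proof}

\propridge*
\begin{proof}
The two equations give
\[
\hat W(S+t)=WS+(\hat V-V)-\hat W(\hat S-S).
\]
Multiply on the right by $(S+t)^{-1}$. Since $\|S(S+t)^{-1}\|_\op\le1$, we get $\|\hat W\|\le\|W\|+\frac12+\frac12\|\hat W\|$, which is the first bound. For the second, subtract $WS+t\hat W$ from both sides of the display, take norms and use the first.
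\end{proof}

\subsection{Proofs of Section~\ref{section:rates}}

\thmgeneral*
\begin{proof}
The mean of $n$ i.i.d.\ Hilbert space vectors of norm at most $\kappa^2$ has variance at most $\kappa^4/n$. As is usual for covariance operators (see e.g.\ \cite{moskvichev}), Markov's inequality then gives
\begin{equation}\label{eq:means}
\|\hat\Sigma-\Sigma\|+\|\hat\Sigma_{XY}-\Sigma_{XY}\|=\OP(N^{-1/2})=\oP(\lambda),
\qquad \|\tilde\Sigma-\Sigma\|=\OP(M^{-1/2}).
\end{equation}
Let $\Delta=\hat C-C$. Define the Stage 1 error $F=\Delta\tilde\Sigma$ and the sampling error $H=(\tilde\Sigma-\Sigma)C^\top$. Expanding the definitions of $\hat B$ and $\hat T$, we find
\begin{equation}\label{eq:errors}
\hat B-B=H+F^\top,\qquad \hat T-T=CH+FC^\top+\hat CF^\top .
\end{equation}

\paragraph*{Show that $F$ is small compared with $\epsilon$}
By (\ref{eq:means}) and $\|(\Sigma+\lambda)^{-1}\|_\op\le1/\lambda$, Proposition~\ref{prop:ridge} applies to (\ref{eq:normal1}) with probability tending to one. Thus $\|\hat C\|$ and $\|\Delta\|$ are $\OP(1)$, and $\|\Delta\Sigma\|=\OP(\lambda)$. Since $\tilde\Sigma^2\preceq\kappa^2\tilde\Sigma$ and the two samples are independent,
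\[
\EE\big[\|F\|^2\,\big|\,\cD_1\big]
\le\kappa^2\,\EE\big[\langle\Delta\tilde\Sigma,\Delta\rangle\,\big|\,\cD_1\big]
=\kappa^2\langle\Delta\Sigma,\Delta\rangle=\OP(\lambda).
\]
Markov's inequality, conditionally on $\cD_1$, gives $\|F\|=\OP(\sqrt\lambda)=\oP(\epsilon)$.

\paragraph*{Show that $H$ vanishes on $\ker T$}
Let $P$ be the orthogonal projection onto $\ker T$. Then $\EE\|PC\ell_Y\|_k^2=\tr(PTP)=0$, so almost surely
\[
HP=\frac1M\sum_{j=1}^M\ell_{\tilde y_j}\otimes PC\ell_{\tilde y_j}-\EE[\ell_Y\otimes PC\ell_Y]=0 .
\]
By Proposition~\ref{prop:gap}, $\|(\Id-P)(T+\epsilon)^{-1}\|_\op\le1/\tau$. Hence $\|H(T+\epsilon)^{-1}\|\le\|H\|/\tau=\OP(M^{-1/2})$.

\paragraph*{Bound the excess risk}
Multiplied on the right by $(T+\epsilon)^{-1}$, each difference in (\ref{eq:errors}) therefore has norm at most
\[
(1+\|C\|+\|\hat C\|)\big(\|H\|/\tau+\|F\|/\epsilon\big)=\oP(1).
\]
So Proposition~\ref{prop:ridge} applies to (\ref{eq:normal2}) with probability tending to one. The differences in (\ref{eq:errors}) are themselves $\OP(M^{-1/2}+\epsilon)$, and we obtain $\|(\hat D-D)T\|=\OP(M^{-1/2}+\epsilon)$. Finally, Proposition~\ref{prop:gap} gives $T\preceq T^2/\tau$, so
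\[
\cE_\rmd(\hat D)-\cE_\rmd(D)=\langle(\hat D-D)T,\hat D-D\rangle
\le\tau^{-1}\|(\hat D-D)T\|^2=\OP(M^{-1}+\epsilon^2).
\]
The law $\PP_{XY}$ entered these bounds only through $\kappa,L,R,c$, so they hold uniformly.
\end{proof}

\thmmain*
\begin{proof}
In both cases the claimed rate is $\epsilon^c$, and
\[
\epsilon=\max\big\{M^{-\frac a{c+1}},\,M^{-\frac b{bc+1}}\big\}\to0 .
\]
Since $\iota(c'-1)\le1$ and $c>1$, we have $\lambda\le M^{-a}\le\epsilon^{c+1}=o(\epsilon^2)$. Also $N\lambda^2=N^{\frac{c'-1}{c'+1}}\to\infty$. So Theorem~\ref{thm:general} applies. It remains to note that $M^{-1}\le M^{-\frac{bc}{bc+1}}\le\epsilon^c$ and $\epsilon^2\le\epsilon^c$.
\end{proof}

\corparam*
\begin{proof}
Here $a\ge\frac{bc+b}{bc+1}>1$, so $\lambda\le M^{-a}=o(\epsilon^2)$ and Theorem~\ref{thm:general} applies again.
\end{proof}

\section{Details on the Original Statement}\label{appendix:details}

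This appendix translates the notation of \cite{chau} into ours, to confirm that Theorem~\ref{thm:main} contains their Theorem 4.2 and its detailed version in their Appendix D. Nothing here is used in the proofs above.

\subsection{The assumptions}

The hypothesis space in \cite{chau} is the vector-valued RKHS $\cH_\Gamma=\HS(\cH_k,\cH_\ell)$ of the kernel $\Gamma(f,f')=\langle f,f'\rangle_k\Id_{\cH_\ell}$. Its norm is the Hilbert--Schmidt norm.

\paragraph*{Assumption (A1)}
They take $\cX,\cY$ Polish and $k,\ell$ continuous and bounded, with measurable features. A continuous kernel on a separable space has a separable RKHS, so (A1) holds.

\paragraph*{Assumption (A2)}
They assume $C^\top\in\cH_\Gamma$, which is (A2) for an individual law. Their Stage 1 range assumption makes the bound uniform. It writes $C^\top$ as the image of an element of squared norm at most some $R'$ under the power $(c'-1)/2$ of a covariance operator, whose operator norm is at most $\kappa^2$. We may thus take $L=\kappa^{c'-1}\sqrt{R'}$.

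\paragraph*{Assumption (A3)}
Their Stage 2 range assumption is $D=T_\Gamma^{(c-1)/2}G$ with $\|G\|^2\le R$. As in \cite[Definition 2]{singh}, the operator $T_\Gamma=\EE[\Gamma_\mu\Gamma_\mu^*]$ on $\cH_\Gamma$ averages over the Stage 2 input $\mu=C\ell_Y$. Since $\Gamma_\mu g=g\otimes\mu$ and $\Gamma_\mu^*W=W\mu$, we have
\[
T_\Gamma W=\EE[W\mu\otimes\mu]=WT,
\]
a standard identification~\cite{mollenhauer}. Diagonalising $T$ gives $T_\Gamma^{(c-1)/2}G=GT^{(c-1)/2}$, which is (A3).

For an individual law, (A3) already follows from (A1), (A2) and the existence of a minimiser $D\in\cH_\Gamma$. Indeed, the compact operator $CD$ is the identity on the range of $T$, so $T$ has finite rank. Put $G=D(T^+)^{(c-1)/2}$, where $T^+$ is the pseudo-inverse. Then $GT^{(c-1)/2}$ solves $WT=B$, so it is also a minimiser. The range assumptions thus matter only for uniformity.

\paragraph*{Unused assumptions}
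We do not need $\cH_\ell$ to be finite dimensional or $k$ to be characteristic. Nor do we need H\"older continuity of $\Gamma_\mu$ with exponent $\iota$, or the eigenvalue condition $\alpha\le n^b\lambda_n(T_\Gamma)\le\beta$. The latter is stated in \cite{chau} with $\beta\ge\alpha\ge0$. Under their assumptions $T_\Gamma$ has finite rank, so imposing it for all $n$ forces $\alpha=0$. With $\alpha=0$ the assumptions can be met: take $X=Y$ uniform on $d$ points with Kronecker kernels, so that $C=D=\Id$ and $T=\Id/d$.

\subsection{The estimator}

The empirical DMO is also written in \cite{hsu,chau} with Gram matrices. Let $\Phi$, $\Psi$, $\tilde\Psi$ be the operators with columns $k_{x_i}$, $\ell_{y_i}$, $\ell_{\tilde y_j}$, and put $A=(\Psi^\top\Psi+N\lambda)^{-1}\Psi^\top\tilde\Psi$. The identity $U^\top(UU^\top+t)^{-1}=(U^\top U+t)^{-1}U^\top$, applied to (\ref{eq:normal1}) with $U=\Psi$, gives $\hat C\tilde\Psi=\Phi A$. Applied to (\ref{eq:normal2}) with $U=\Phi A$, it gives
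\[
\hat D=\tilde\Psi\big(A^\top\Phi^\top\Phi A+M\epsilon\big)^{-1}A^\top\Phi^\top,
\]
which is their formula.

\end{document}
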